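\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}(n)}
\newcommand{\B}{\mathtt{blank}}
\newcommand{\cm}{c_{\max}}

\title{Data Collection versus Data Estimation:\\ A Direct Proof of Near-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who monitors a network must choose, at each step, between paying for fresh data and relying on an estimate. Arabneydi and Aghdam studied this choice for exchangeable finite-state networks with Bernoulli data losses and a bounded, non-negative, discounted cost. Their main theorem states that a Bellman equation truncated at a depth $k$ of order $\log(1/\varepsilon)$ yields an $\varepsilon$-optimal strategy. This paper gives a short, self-contained proof under the same assumptions and with the same $k$. The truncated equation is summed along the first $k$ steps of the actual network. No auxiliary Markov decision process is constructed, and no theorem of dynamic programming is used. For strategies that follow the equation until the age of the data first exceeds $k$, stopping the same sum at that moment improves the error bound by the factor $\gamma/2$, where $\gamma$ is the discount factor. An example attains the improved bound.
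\end{abstract}

\section{Introduction}
Fresh data about a network are expensive, and old data are inaccurate. Balancing the two is a partially observed control problem. Arabneydi and Aghdam~\cite{AA} approach it by planning with two quantities, the last credible data and their age. Cutting the age off at a level $k$ leaves a finite Bellman equation. Their main result~\cite[Theorem~4]{AA} is that the strategy read from this equation loses at most $2\gamma^k\cm/(1-\gamma)$, where $\gamma$ is the discount factor and the per-step cost lies in $[0,\cm]$. The complexity estimates and the learning guarantee of~\cite{AA} rest on this result.

The proof in~\cite{AA} passes through two \emph{Markov decision processes} (MDPs). The problem is first converted into a countable-state MDP. A finite ``virtual'' MDP is then built, with its own noise, strategies and cost. Dynamic programming theory is applied to each, and their optimal values are compared. This plan goes back to Arabneydi and Mahajan~\cite{AM}. Later work on related models also expresses the truncation error by comparing the optimal values of a full and a truncated problem. At the boundary, Chen and Liew~\cite{CL} freeze the state, Reisinger and Tam~\cite{RT} and Kapoor and Nair~\cite{KN} force an observation, and Zanni, Assaad and Soleymani~\cite{ZAS} assign a zero continuation value. These works treat different models and truncations, and we know of no other proof of~\cite[Theorem~4]{AA}.

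In this paper, both MDPs are dispensed with. A solution of the truncated equation is treated as a table of numbers, and is never identified with the optimal value of any problem. Evaluated along the actual network, the table satisfies a one-step inequality under every strategy, with equality under the proposed one. Adding $k$ of these inequalities proves the theorem.

The summation is the classical verification device of stochastic control; see the martingale conditions of Davis and Varaiya~\cite{DV} and the performance difference identity of Kakade and Langford~\cite{KL}. A related use of a truncated value function appears for games in~\cite{SM}. The planning space, and the observation that truncation is not felt during the first $k$ steps, are taken from~\cite{AA,AM}. Our contribution is to combine these ideas so that the reduction to MDPs becomes unnecessary.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:data} derives the two facts needed about the data. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:sharp}, on which that proof does not depend, sharpens the constant. Section~\ref{sec:conclusions} concludes.

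\subsection{Notation}
We write $\mathbb N=\{1,2,\ldots\}$ and $x_{a:b}=(x_a,\ldots,x_b)$. The symbols $\mathbf 1(\cdot)$ and $\delta_s$ stand for an indicator and the unit mass at $s$. For a transition matrix $T$, the entry $T^y(m,x)$ is the probability of moving from $x$ to $m$ in $y$ steps, and $T^0$ is the identity. By convention, $\gamma^\infty=0$.

\subsection{Main contributions}
Both results concern the model of Section~\ref{sec:problem} with exchangeable noises (Assumption~\ref{ass:exch}).
\begin{enumerate}
\item We prove~\cite[Theorem~4]{AA} from the definition of the model, using only elementary conditioning and a finite telescoping sum (Theorem~\ref{thm:main}). The optimality of the untruncated equation follows from the same computation (Corollary~\ref{cor:exact}).
\item For strategies that follow the truncated equation until the age first exceeds $k$, we lower the bound to $\gamma^{k+1}\cm/(1-\gamma)$ (Theorem~\ref{thm:sharp}). This is attained in the worst case (Example~1).
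\end{enumerate}

\section{Problem Formulation}\label{sec:problem}
We recall the Markov-chain model of~\cite{AA}. Each of $n$ nodes has a state $s^i_t$ in a finite set $\mathcal S$. The \emph{data} at time $t\in\mathbb N$ are the empirical distribution $m_t=\frac1n\sum_{i=1}^n\delta_{s^i_t}$, which ranges over a finite set $\M$. The nodes evolve as
\begin{equation}\label{eq:dyn}
s^i_{t+1}=f(s^i_t,m_t,w^i_t),
\end{equation}
where the noise vectors $\mathbf w_t=(w^1_t,\ldots,w^n_t)$ have the same law at all times. Put $\mathbf s_t=(s^1_t,\ldots,s^n_t)$. Credibility is described by variables $\eta_t\in\{0,1\}$ with $\PP(\eta_t=1)=q\in[0,1]$. All of $\mathbf s_1,\mathbf w_1,\mathbf w_2,\ldots,\eta_1,\eta_2,\ldots$ are mutually independent.

The decision maker either requests the data ($a_t=1$) or does not ($a_t=0$). It observes $o_1=m_1$ and
\begin{equation}\label{eq:obs}
o_{t+1}=\begin{cases} m_{t+1}, & a_t\eta_{t+1}=1,\\ \B, & a_t\eta_{t+1}=0.\end{cases}
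\end{equation}
A \emph{strategy} $g$ is a sequence of rules $a_t=g_t(o_{1:t},a_{1:t-1})$. Once $g$ is fixed, $a_{1:t}$ is a function of $o_{1:t}$, so actions may be omitted from conditioning. A given map $h$ produces the estimate
\[
\hat m_t=h\big(\PP(m_t=\cdot\mid o_{1:t})\big).
\]
The cost at time $t$ is $c_t:=c(m_t,\hat m_t,a_t)$, where $c$ takes values in $[0,\cm]$ and $\cm>0$. For $\gamma\in(0,1)$, let
\[
J(g):=\E^g\Big[\sum_{t=1}^\infty\gamma^{t-1}c_t\Big],\qquad C:=\frac{\cm}{1-\gamma}.
\]

\begin{problem}\label{prob}
For a given $\varepsilon>0$, find a strategy $g^\ast$ satisfying $J(g^\ast)\le J(g)+\varepsilon$ for all strategies $g$.
\end{problem}

\section{Dynamics of Data}\label{sec:data}
The two facts in this section are stated in~\cite[Proposition~1 and (18)]{AA}. We prove both.

\begin{assumption}\label{ass:exch}
The law of $\mathbf w_t$ is invariant under permutations of its coordinates.
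\end{assumption}

\begin{proposition}\label{prop:markov}
Under Assumption~\ref{ass:exch}, $(m_t)$ is a time-homogeneous Markov chain independent of $(\eta_t)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:dyn}, $m_{t+1}=F(\mathbf s_t,\mathbf w_t)$, where $F$ is unchanged when the same permutation is applied to both arguments. By Assumption~\ref{ass:exch}, the law of $F(\mathbf s,\mathbf w_t)$ is then unchanged when $\mathbf s$ alone is permuted. It therefore depends only on the empirical distribution $m$ of $\mathbf s$; call it $T(\cdot,m)$. Since $\mathbf w_t$ is independent of $\mathbf s_{1:t}$, we have $\PP(m_{t+1}=\cdot\mid\mathbf s_{1:t})=T(\cdot,m_t)$. The chain is a function of $\mathbf s_1,\mathbf w_1,\mathbf w_2,\ldots$, so it is independent of $(\eta_t)$.
\end{proof}

Let $x_t$ be the latest non-blank observation up to time $t$, and let $t-y_t$ be the time at which it was made. We call $y_t$ the \emph{age} of the data. Note that $(x_1,y_1)=(m_1,0)$ and $y_t\le t-1$.

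\begin{lemma}\label{lem:belief}
Under Assumption~\ref{ass:exch}, for every strategy, every $t\in\mathbb N$ and $j\in\{0,1\}$,
\[
\PP(m_{t+j}=\cdot\mid o_{1:t})=T^{y_t+j}(\cdot,x_t).
\]
\end{lemma}
\begin{proof}
Fix a realization of $o_{1:t}$ of positive probability. This fixes the actions and the pair $(x_t,y_t)=(x,y)$. By~\eqref{eq:obs}, the realization occurs if and only if
\begin{itemize}
\item[(i)] with these actions, the times $r\in\{2,\ldots,t\}$ at which $a_{r-1}\eta_r=0$ are exactly the blank times; and
\item[(ii)] the chain takes the recorded values at the non-blank times.
\end{itemize}
Event (i) involves only $(\eta_r)$, so it is independent of the chain and can be dropped from the conditioning. Event (ii) involves only $m_{1:t-y}$ and requires $m_{t-y}=x$. The Markov property at time $t-y$ gives the claim.
\end{proof}

\section{A Near-Optimal Strategy for Problem~\ref{prob}}\label{sec:main}
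For $x\in\M$, an integer $y\ge0$ and $a\in\{0,1\}$, put
\[
\hat c(x,y,a):=\sum_{m\in\M}T^y(m,x)\,c\big(m,h(T^y(\cdot,x)),a\big).
\]
Fix any $k\in\mathbb N$ and $m^\ast\in\M$. The truncated Bellman equation~\cite[(22)]{AA}, for a real function $V$ on $\M\times\{0,\ldots,k\}$, is
\begin{equation}\label{eq:bellman}
V(x,y)=\min\{V^0(x,y),V^1(x,y)\},
\end{equation}
where
\begin{multline}\label{eq:Va}
V^a(x,y):=\hat c(x,y,a)+\gamma(1-aq)V(x,y+1)\\
+\gamma aq\sum_{m\in\M}T^{y+1}(m,x)V(m,0),
\end{multline}
with the boundary convention
\begin{equation}\label{eq:boundary}
V(x,k+1):=V(m^\ast,0).
\end{equation}
When $y_t\le k$, call the action $a_t$ \emph{greedy} if it minimizes $V^a(x_t,y_t)$ over $a$. The strategy of~\cite{AA} takes the greedy action and resolves ties in favor of $a=0$. The following statement covers that strategy, however it is continued once the age has exceeded $k$.

\begin{theorem}[{\cite[Theorem~4]{AA}}]\label{thm:main}
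Let Assumption~\ref{ass:exch} hold, let $\varepsilon>0$, and let $k\in\mathbb N$ satisfy
\begin{equation}\label{eq:k}
k\ge\log\Big(\frac{(1-\gamma)\varepsilon}{2\cm}\Big)\Big/\log\gamma .
\end{equation}
Let $V$ be any solution of~\eqref{eq:bellman}--\eqref{eq:boundary}, and let $g^\ast$ be any strategy that is greedy at times $1,\ldots,k$. Then $J(g^\ast)\le J(g)+\varepsilon$ for every strategy $g$.
\end{theorem}

\begin{proof}
Each $V^a(x,y)$ is a number in $[0,\cm]$ plus $\gamma$ times an average of values of $V$. Hence $\min V\ge\gamma\min V$ and $\max V\le\cm+\gamma\max V$, which gives
\begin{equation}\label{eq:range}
0\le V\le C.
\end{equation}

Run any strategy $g$ on the network, and write $V_t:=V(x_t,y_t)$. Condition on $o_{1:t}$. By Lemma~\ref{lem:belief}, the mean of $c_t$ is $\hat c(x_t,y_t,a_t)$. Since $\eta_{t+1}$ is independent of $(o_{1:t},m_{t+1})$, the same lemma shows that $(x_{t+1},y_{t+1})$ equals $(m,0)$ with probability $a_tq\,T^{y_t+1}(m,x_t)$, and equals $(x_t,y_t+1)$ with probability $1-a_tq$. These are the coefficients in~\eqref{eq:Va}. Thus, whenever $y_t\le k$,
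\begin{equation}\label{eq:step}
\E^g[c_t+\gamma V_{t+1}\mid o_{1:t}]=V^{a_t}(x_t,y_t)\ge V_t,
\end{equation}
with equality if $a_t$ is greedy.

Since $y_t\le t-1$, this applies to $t=1,\ldots,k$. Multiply by $\gamma^{t-1}$, take expectations and add. The sum telescopes to
\begin{equation}\label{eq:sum}
\E^g\Big[\sum_{t=1}^k\gamma^{t-1}c_t+\gamma^kV_{k+1}\Big]\ge v:=\E[V(m_1,0)],
\end{equation}
with equality for $g=g^\ast$. The number $v$ does not depend on $g$. Both $\gamma^kV_{k+1}$ and $\sum_{t>k}\gamma^{t-1}c_t$ lie in $[0,\gamma^kC]$, so the left side of~\eqref{eq:sum} is within $\gamma^kC$ of $J(g)$. Therefore
\[
J(g^\ast)\le v+\gamma^kC\le J(g)+2\gamma^kC.
\]
Finally, \eqref{eq:k} is equivalent to $2\gamma^kC\le\varepsilon$.
\end{proof}

\begin{remark}
The estimate displayed in~\cite[Appendix~D]{AA} bounds the distance between the optimal values of the original and the virtual model. Problem~\ref{prob} concerns the cost of the computed strategy in the original model, and this calls for one more comparison, which is left implicit there. No such step arises above, because every expectation is taken in the original model.
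\end{remark}

The untruncated equation~\cite[Theorem~3]{AA} is an ingredient of the original proof. Here it is a by-product.

\begin{corollary}\label{cor:exact}
Let Assumption~\ref{ass:exch} hold, and let $V$ be a bounded solution of~\eqref{eq:bellman}--\eqref{eq:Va} for all $y\ge0$, with no boundary convention. Then a strategy that is always greedy is optimal.
\end{corollary}
\begin{proof}
Now~\eqref{eq:step} holds at all times, so~\eqref{eq:sum} holds for every $k$. Letting $k\to\infty$ gives $J(g)\ge v$, with equality for a greedy strategy.
\end{proof}

\begin{remark}
With or without truncation, the right side of~\eqref{eq:bellman} is a $\gamma$-contraction in the supremum norm, so there is exactly one bounded solution. This shows that the statements are not vacuous; their proofs do not use it.
\end{remark}

\section{A Sharp Error Bound}\label{sec:sharp}
The factor $2$ above comes from paying for the tail twice, once for $g^\ast$ and once for $g$. It disappears if the sum is continued up to
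\[
\tau:=\inf\{t\in\mathbb N: y_t=k+1\},\qquad \inf\emptyset=\infty.
\]
Stopping on exit from the region where a model is accurate is a familiar idea; see, e.g., Kearns and Singh~\cite{KS}. The gain here is that~\eqref{eq:boundary} assigns the same number $W=V(m^\ast,0)$ to every exit. This number underestimates the remaining cost by at most $C-W$ and overestimates it by at most $W$, and the two errors add up to $C$.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass:exch} hold, let $k\in\mathbb N$, and let $V$ solve~\eqref{eq:bellman}--\eqref{eq:boundary}. If $g^\ast$ is greedy at all times $t<\tau$, then for every strategy $g$,
\begin{equation}\label{eq:sharp}
J(g^\ast)\le J(g)+\frac{\gamma^{k+1}\cm}{1-\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Two natural implementations meet this hypothesis. One resets its stored pair to $(m^\ast,0)$ when the stored age would exceed $k$, as the virtual model of~\cite{AA} does. The other holds the stored age at $k$ until new data arrive. For both, the constant in~\eqref{eq:sharp} cannot be lowered over the class of models in Section~\ref{sec:problem}.

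\textbf{Example 1.} Take any $k$, $\gamma$, $q$ and $h$. Let $n=1$, $\mathcal S=\{1,\ldots,k+2\}$, $s_1=1$, $s_{t+1}=\min\{s_t+1,k+2\}$ and $m^\ast=\delta_1$. Suppose that the only cost is for leaving the last state unmonitored:
\[
c(m,\hat m,a)=\cm(1-a)\mathbf 1(m=\delta_{k+2}).
\]
Always collecting costs nothing, and $V\equiv0$ solves~\eqref{eq:bellman}--\eqref{eq:boundary}. For $0\le y\le k$ we have $V^0(\delta_1,y)=V^1(\delta_1,y)=0$, so the tie rule of~\cite{AA} selects $a=0$. Neither implementation ever collects. Each pays $\cm$ at every time $t\ge k+2$, for a total of $\gamma^{k+1}\cm/(1-\gamma)$.

\section{Conclusions}\label{sec:conclusions}
For exchangeable finite-state networks with bounded discounted cost, the near-optimality theorem of~\cite{AA} was obtained from the conditional law of the data and one finite telescoping sum. The argument needs neither an optimal strategy for the original problem nor a second model to compare with. For strategies that stay greedy until the age first exceeds the truncation level, stopping the sum at that time gives the best worst-case constant.

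\appendices
\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Relations~\eqref{eq:range} and~\eqref{eq:step} were derived without using~\eqref{eq:k}. In particular, $W=V(m^\ast,0)$ lies in $[0,C]$. The age starts at $0$ and rises by at most one per step, so $\tau\ge k+2$, and $y_t\le k$ for all $t<\tau$. The event $\{t<\tau\}$ is determined by $o_{1:t}$.

Multiply~\eqref{eq:step} by $\gamma^{t-1}\mathbf 1(t<\tau)$, take expectations and add over all $t\in\mathbb N$. The series converge absolutely because $c$ and $V$ are bounded. By~\eqref{eq:boundary}, $V_\tau=W$ whenever $\tau<\infty$, so the sum telescopes to
\[
\E^g\Big[\sum_{t<\tau}\gamma^{t-1}c_t+\gamma^{\tau-1}W\Big]\ge v,
\]
with equality for $g=g^\ast$. The omitted cost $\sum_{t\ge\tau}\gamma^{t-1}c_t$ lies in $[0,\gamma^{\tau-1}C]$, and $\gamma^{\tau-1}\le\gamma^{k+1}$. Hence
\[
J(g)\ge v-\gamma^{k+1}W,\qquad J(g^\ast)\le v+\gamma^{k+1}(C-W).
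\]
Subtracting gives~\eqref{eq:sharp}. \hfill$\square$

\end{document}
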